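# Minimax optimal online confidence intervals for federated heterogeneous optimization with any number of clients

Claude

*Autonomous unpublished manuscript*

## Public summary

■ Client sampling adds a between-client term to the covariance of averaged rescaled federated averaging. The published formula omits this term.

■ An online method, the visit-weighted plug-in, gives valid confidence intervals with no restriction on the number of clients.

■ Its covariance is asymptotically minimax, including the constant, at every participation rate.

**Abstract:** Wang, Cui and Xu stated a central limit theorem for rescaled federated averaging with partial participation and unequal numbers of local iterations. We correct its covariance and determine the best covariance that any estimator can achieve. Let $W$ and $B$ be the within-client and between-client covariances of the gradients, and let $\lambda$ be the mean number of visits per client. Under uniform client sampling, the minimax covariance per visit is $H^{-1}\Sigma(\lambda)H^{-1}$, where $H$ is the Hessian and

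$$\Sigma(\lambda)=\big\{\mathbb E\,[W+(1+\Pi)B]^{-1}\big\}^{-1}-\lambda B,\qquad \Pi\sim\mathrm{Poisson}(\lambda).$$

The endpoints are $\Sigma(0)=W+B$ and $\Sigma(\infty)=W$. One online estimator attains this bound for all $\lambda\in[0,\infty]$ without knowing $H$, $W$ or $B$, and it yields asymptotically exact confidence intervals. The number of clients is arbitrary, and most of them may never be visited. We also find the minimax covariance when the server may select clients adaptively.

**Keywords:** federated learning; confidence interval; partial participation; minimax efficiency; online learning

**2020 Mathematics Subject Classification:** 62L20; 62F12; 62C20

## 1 Introduction

In federated learning, a server fits a model to data held by $N$ clients. Client $i$ has a data distribution $\rho_i$, a loss $l_i$ and a weight $p_i>0$, with $\sum_ip_i=1$. The target is the minimizer $\theta^*\in\mathbb R^d$ of

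$$R(\theta)=\sum_{i=1}^Np_iR_i(\theta),\qquad R_i(\theta)=\mathbb E_{z\sim\rho_i}l_i(\theta;z).\tag{1}$$

In each of $T$ rounds the server reaches $K=\nu N$ clients. When the clients are mobile devices, $N$ can be so large that a typical client is visited only a few times, or never.

Federated averaging (FedAvg) [2] is the usual method for (1). Unequal numbers of local iterations make it inconsistent, and FedNova [3] repairs this by rescaling the local updates. Wang, Cui and Xu [1] studied inference for the rescaled algorithm with $N$ fixed. Their main result, Theorem 2 of Ref. [1], asserts that the averaged iterate is asymptotically normal, with a covariance that involves only the gradient noise within clients. When $\nu<1$ and the local minimizers differ, that covariance is too small. Section 4 gives a counterexample with two clients.

Several other works extend the averaging theory of Polyak and Juditsky [4] to federated learning. Li et al. [5] proved a functional central limit theorem for local stochastic gradient descent (SGD) with fixed $N$. Gu and Chen [6] allowed $N=o(T^{2\alpha-1})$ for learning rates $t^{-\alpha}$, and introduced a one-step estimator that permits more clients. Bonnerjee et al. [7] and Levin et al. [8] obtained Gaussian approximation rates, and Moayedikia [9] treated compressed communication. In these works every client is active throughout training. Chen et al. [10] considered a model passed among clients by a random walk, and identified the effect of the walk on the limiting covariance. In optimization, client sampling is a known source of variance, which SCAFFOLD [11] and FedVARP [12] reduce with stored gradients. To our knowledge, the optimal limiting covariance under partial participation has not been determined for general $N$.

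This paper makes three contributions.

First, we give the correct limit law of averaged rescaled FedAvg, for arbitrary $N$ and growing $K$ (Theorem 2).

Second, we construct an online estimator whose limiting covariance is never larger and is usually smaller, together with valid confidence intervals (Theorem 3 and Corollary 1). It allows any $N$, and it allows $K$ to grow faster than every power of $T$.

Third, we prove a matching minimax lower bound, which holds even for estimators that see the raw data (Theorem 4). For heterogeneous clients under uniform sampling, it follows that the covariance asserted in Ref. [1] is attainable in the minimax sense if and only if $\nu T\to\infty$.

Theorems 3 and 4 are the main results, and they draw on several classical ideas. With known variances in a scalar random-effects model, our weights and variance formula are those of two-stage survey prediction [13, 14]. The weights also correspond to an exchangeable working correlation in estimating equations [15]. Minimaxity in finite populations was studied by Aggarwal [16] and by Bickel and Lehmann [17]. The accumulation of linearized gradients follows renewable and one-step estimation [18, 6]. What we add is a limit theorem and a matching lower bound for a deterministic collection of clients, with nonlinear losses and estimated matrix weights, over the whole range of $\nu T$.

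Section 2 describes the setting and Section 3 states the results. Section 4 evaluates two examples, and Section 5 concludes. All proofs are in the Supporting information.

## 2 Problem formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, $x^{\otimes2}=xx^\top$, and $\preceq$ for the positive semidefinite order. Limits are taken as $T\to\infty$. The integers $N\ge2$ and $1\le K\le N$, and the clients themselves, may depend on $T$. The dimension $d$ and the generic constants $c,C>0$ do not.

Round $t$ uses a set $\mathcal S_t$ of $K$ clients. A selected client $i$ receives $E_i$ samples $z^i_{t,0},\dots,z^i_{t,E_i-1}$ from $\rho_i$. All samples are independent, and we regard them as defined for unselected clients too. The *schedule* $(\mathcal S_t)_{t\le T}$ is independent of the samples, except in Theorem 4(b). Put

$$n=KT,\qquad \lambda=n/N=\nu T,\qquad M_i=\#\{t\le T:i\in\mathcal S_t\}.$$

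Thus $n$ is the total number of visits and $M_i$ is the number of visits to client $i$. A sum $\sum_{t,i}$ runs over the $n$ visits. For a given client $i$, a sum $\sum_t$ runs over its visits.

In the *uniform schedule*, the $\mathcal S_t$ are independent uniformly distributed $K$-subsets. In the *cyclic schedule*, the clients are placed around a circle in uniformly random order and are served $K$ at a time.

**Algorithm 1.** Rescaled FedAvg

> **Input:** $\theta_1$, a factor $\omega\in(0,1]$, and rates $\eta_t=\eta t^{-\alpha}$ with fixed $\eta>0$ and $\alpha\in(1/2,1)$.
>
> In round $t$, draw $\mathcal S_t$ uniformly. Each $i\in\mathcal S_t$ starts at $\theta^i_{t,0}=\theta_t$ and computes
> $$\theta^i_{t,k+1}=\theta^i_{t,k}-\omega\eta_t\nabla l_i(\theta^i_{t,k};z^i_{t,k}),\qquad 0\le k<E_i.$$
> The server sets
> $$\theta_{t+1}=\theta_t+\frac1{\nu\omega}\sum_{i\in\mathcal S_t}\frac{p_i}{E_i}(\theta^i_{t,E_i}-\theta_t).$$
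>
> **Output:** $\bar\theta_T=T^{-1}\sum_{t\le T}\theta_t$.

Algorithm 1 of Ref. [1] is the case in which $1/\omega$ is the mean of the $E_i$.

Let $w_i=Np_i$ and $S_i=\operatorname{Cov}\nabla l_i(\theta^*;z)$ for $z\sim\rho_i$. The scaled gradient from one visit is

$$g_{ti}(\theta)=\frac{w_i}{E_i}\sum_{k<E_i}\nabla l_i(\theta;z^i_{t,k}).$$

At $\theta^*$ it has mean $b_i=w_i\nabla R_i(\theta^*)$ and covariance $W_i=w_i^2S_i/E_i$. Note that $\sum_ib_i=0$. Define

$$W=\frac1N\sum_iW_i,\qquad B=\frac1N\sum_ib_i^{\otimes2},\qquad H=\nabla^2R(\theta^*).\tag{2}$$

In this notation, Ref. [1] asserts that $\sqrt n\,H(\bar\theta_T-\theta^*)$ has limiting covariance $W$.

## 3 Theoretical results

Throughout, derivatives of $R_i$ may be taken under the expectation.

**Assumption 1.** For all $i$, $c\le w_i\le C$ and $1\le E_i\le C$. The initial point is within distance $C$ of $\theta^*$.

**Assumption 2.** The global risk $R$ is $\mu$-strongly convex for a fixed $\mu>0$. For all $i,\theta,\theta'$,

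$$\mathbb E\|\nabla l_i(\theta;z)-\nabla l_i(\theta';z)\|^2\le C\|\theta-\theta'\|^2,\qquad\|\nabla R(\theta)-H(\theta-\theta^*)\|\le C\|\theta-\theta^*\|^2.$$

**Assumption 3.** For a fixed $\delta\in(0,1]$ and all $i$, $\mathbb E\|\nabla l_i(\theta^*;z)-\nabla R_i(\theta^*)\|^{2+\delta}\le C$. Also $N^{-1}\sum_i\|b_i\|^4\le C$ and $W\succeq cI$.

**Assumption 4.** Each $l_i(\cdot;z)$ is twice continuously differentiable, and $\mathbb E\|\nabla^2l_i(\theta;z)-\nabla^2l_i(\theta^*;z)\|\le C\|\theta-\theta^*\|$.

For a fixed set of clients, Assumptions 1–3 follow from those of Ref. [1], apart from the nondegeneracy of $W$. Assumption 4 corresponds to the condition used there for plug-in intervals. The local risks need not be convex, and $B$ may be singular.

### 3.1 Statistical properties

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 satisfies, for all $t\ge1$,

$$\mathbb E\|\theta_t-\theta^*\|^2\le C\big(e^{-ct^{1-\alpha}}+\eta_t/K+\omega^2\eta_t^2\big).$$

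**Theorem 2.** Let Assumptions 1–3 hold and let $K=o(T^{2\alpha-1})$. Then

$$\Sigma_{\rm av}^{-1/2}\sqrt n\,H(\bar\theta_T-\theta^*)\xrightarrow{\rm d}\mathcal N(0,I),\qquad\Sigma_{\rm av}=W+\frac{N-K}{N-1}B.\tag{3}$$

Both proofs follow the method of Ref. [4]. The second term of $\Sigma_{\rm av}$ appears because, to first order, the algorithm weights client $i$ in proportion to the random count $M_i$.

### 3.2 Visit-weighted plug-in method

Giving every visited client the same total weight would reduce the between-client error, but it would amplify the noise of rarely visited clients. We balance the two errors by giving each visit to client $i$ the matrix weight $Q_{M_i}$, where $Q_m=(W+mB)^{-1}$. Define

$$\Gamma=\frac1n\sum_iM_iQ_{M_i},\qquad\Sigma_T=\Gamma^{-1}-\lambda B.\tag{4}$$

Algorithm 2 estimates these weights. It can accompany any optimizer that broadcasts points $\theta_1,\dots,\theta_T$.

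**Algorithm 2.** Visit-weighted plug-in

> **Online stage.** Maintain $\hat V=n^{-1}\sum_{t,i}g_{ti}(\theta_t)^{\otimes2}$. For each visited client, maintain $M_i$ and
> $$G_i=\sum_tg_{ti}(\theta_t),\qquad\hat A_i=\sum_t\nabla g_{ti}(\theta_t),\qquad\hat u_i=\sum_t\big[\nabla g_{ti}(\theta_t)\theta_t-g_{ti}(\theta_t)\big].$$
> Sums over $i$ in this algorithm involve visited clients only.
>
> **Weights.** Let $n'=\sum_i(M_i-1)$ and
> $$\tilde W=\frac1{\max(n',1)}\Big(n\hat V-\sum_iG_i^{\otimes2}/M_i\Big).$$
> Obtain $J$ from $\hat V^{-1/2}\tilde W\hat V^{-1/2}$ by replacing each eigenvalue $x$ with $\min(x,1)$. Set
> $$\hat W=\hat V^{1/2}J\hat V^{1/2},\qquad\hat B=\hat V-\hat W,\qquad\hat Q_m=(\hat W+m\hat B)^{-1}.$$
>
> **Output:**
> $$\hat\theta_T=\Big(\sum_i\hat Q_{M_i}\hat A_i\Big)^{-1}\sum_i\hat Q_{M_i}\hat u_i,\qquad\hat H=\frac1n\sum_i\hat A_i,\qquad\hat\Sigma=\hat\Gamma^{-1}-\lambda\hat B,$$
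> where $\hat\Gamma=n^{-1}\sum_iM_i\hat Q_{M_i}$.

If an inverse does not exist, the output is arbitrary. The proofs show that the probability of this event tends to zero. No samples are stored. As in the separated plug-in method of Ref. [1], the memory is $O(d^2)$ per visited client.

Call a schedule *regular* if $(M_1,\dots,M_N)$ is exchangeable and

$$\mathbb E(M_1-\lambda)^6\le C(\lambda+\lambda^3),\qquad\kappa:=\max_{i:M_i\ge1}\max(1,\lambda/M_i)=O_P(\log n).\tag{5}$$

The uniform and cyclic schedules are regular for all $N$ and $K$ (Section S3). We require the samples of round $t$ to be independent of the pair formed by $\theta_t$ and the schedule, and

$$r_T:=\frac1T\sum_{t\le T}\mathbb E\|\theta_t-\theta^*\|^2=o\Big(\frac1{\sqrt n\log n}\Big).\tag{6}$$

**Theorem 3.** Let Assumptions 1–4 and (6) hold.

(a) For every regular schedule, $W\preceq\Sigma_T=O_P(1)$ and

$$\Sigma_T^{-1/2}\sqrt n\,H(\hat\theta_T-\theta^*)\xrightarrow{\rm d}\mathcal N(0,I).$$

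(b) For the uniform schedule, if $\lambda\to\lambda_0\in[0,\infty]$, then $\Sigma_T-\Sigma(\lambda_0)\xrightarrow{\rm p}0$. Here $\Sigma(\infty)=W$ and, for finite $\lambda_0$,

$$\Sigma(\lambda_0)=\big\{\mathbb E\,[W+(1+\Pi)B]^{-1}\big\}^{-1}-\lambda_0B,\qquad\Pi\sim\mathrm{Poisson}(\lambda_0).\tag{7}$$

(c) For the uniform schedule, $\hat H-H\xrightarrow{\rm p}0$ and $\hat\Sigma-\Sigma_T\xrightarrow{\rm p}0$.

Rescaled FedAvg satisfies (6) after a short warm-up.

**Corollary 1.** Let Assumptions 1–4 hold. Run Algorithm 1 for $T_0=\lceil T/\log T\rceil$ warm-up rounds, and apply Algorithm 2 to the next $T$ rounds, relabelled $1,\dots,T$. During these rounds, either continue Algorithm 1, or keep the broadcast point fixed and use any regular schedule. Suppose that one of the following holds:

(i) $K=O(T^q)$ for some $q<4\alpha-1$;

(ii) $\omega\le K^{-1/2}$ and $\log K=O(T^q)$ for some $q<1-\alpha$.

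Then (6) holds. For the uniform schedule, every coordinate $j$ and every $a\in(0,1)$,

$$\mathbb P\Big(|\hat\theta_{T,j}-\theta_j^*|\le z_{a/2}\sqrt{(\hat H^{-1}\hat\Sigma\hat H^{-1})_{jj}/n}\Big)\to1-a,\tag{8}$$

where $z_{a/2}$ is the upper $a/2$ standard normal quantile.

Neither condition involves $N$, and the user does not need to know which regime of $\lambda$ applies.

### 3.3 Comparison with other methods

We now show that no method improves on $\Sigma_T$ in the minimax sense. Fix a sequence of problems satisfying Assumptions 1–3, with matrices $H,W,B$. Keeping the same $N,p_i,E_i$, consider the problems

$$l_i(\theta;z)=\tfrac12\theta^\top H\theta+z^\top\theta,\qquad\rho_i=\mathcal N\big(v_i/w_i,\ E_iW/w_i^2\big),\qquad v\in(\mathbb R^d)^N.\tag{9}$$

Each has Hessian $H$ and within-client matrix $W$. With $\bar v=N^{-1}\sum_iv_i$, its minimizer is $\theta^*(v)=-H^{-1}\bar v$, and $b_i(v)=v_i-w_i\bar v$. Let $\mathcal P_T$ be the set of $v$ for which

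$$\|\theta^*(v)\|\le n^{-1/8},\qquad\|B(v)-B\|\le n^{-1/8},\qquad N^{-1}\sum_i\|b_i(v)\|^4\le C_1,$$

where $C_1$ is a sufficiently large constant. With initial point $0$, these problems satisfy Assumptions 1–4 with common constants.

Let $L:\mathbb R^d\to[0,\infty)$ be bounded and Lipschitz, with convex sublevel sets that are symmetric about zero. For a fixed matrix $\Sigma$, put $\mathcal R(\Sigma)=\mathbb EL(H^{-1}\Sigma^{1/2}Z)$ with $Z\sim\mathcal N(0,I)$.

**Theorem 4.** (a) For every regular schedule,

$$\inf_{\check\theta}\sup_{v\in\mathcal P_T}\mathbb E_vL\big(\sqrt n(\check\theta-\theta^*(v))\big)\ge\mathbb E\,\mathcal R(\Sigma_T)-o(1).\tag{10}$$

The estimator $\check\theta$ may use the schedule, the raw samples of all visits, and $H,W,B$.

(b) Suppose that the infimum also ranges over all rules that choose the $K$-set $\mathcal S_t$ from the earlier data and independent randomness. Then (10) holds with the matrix $\Sigma_T$ of the cyclic schedule.

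(c) For every regular schedule, $\hat\theta_T$ has risk $\mathbb E\,\mathcal R(\Sigma_T)+o(1)$. This holds uniformly over any class of problems on which Assumptions 1–4 and (6) hold uniformly and whose matrices (2) are within $o(1)$ of $W,B,H$.

Under the conditions of Corollary 1, part (c) covers $\mathcal P_T$, and it also covers non-Gaussian and non-quadratic problems. For the uniform and cyclic schedules, the limit of $\Sigma_T$ depends on $T$, $K$ and $N$ only through $\lim\lambda$. Since $T_0=o(T)$, granting the warm-up rounds to competing estimators does not change the bound. Both lower bounds are therefore sharp.

To interpret the results, suppose that $H,W,B,\nu$ and $\lambda$ converge, and that the limit of $B$ is nonzero. Section S3 shows that $W\preceq\Sigma(\lambda_0)\preceq W+B$. The first relation is an equality only for $\lambda_0=\infty$, and the second only for $\lambda_0=0$. This has four consequences.

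- Under uniform sampling, the covariance $W$ is attainable uniformly over $\mathcal P_T$ exactly when $\nu T\to\infty$. In particular, $\hat\theta_T$ attains it for fixed $N$.
- The covariance (3) of the averaged iterate is optimal exactly when $\nu T\to0$ or $\nu\to1$.
- Among intervals of deterministic length with asymptotic coverage $1-a$ uniformly over $\mathcal P_T$, none is asymptotically shorter than (8). To see this, use $L(x)=\min\{1,k(|x_j|-h)_+\}$ in (10) and let $k\to\infty$.
- If the server controls participation, the cyclic schedule is optimal. Its matrix $\Sigma_T$ is $W+(1-\lambda)B$ for $\lambda\le1$, and $W$ for every integer $\lambda$.

## 4 Numerical studies

The values in this section are computed from the limit formulas. They are not simulation results.

### 4.1 Effect of client sampling

Take $N=2$, $K=1$, $p_i=1/2$, $E_i=1$ and $l_i(\theta;z)=(\theta-z)^2/2$. Let $\rho_1=\mathcal N(\tau,1)$ and $\rho_2=\mathcal N(-\tau,1)$. The assumptions of Ref. [1] hold, with $H=W=1$ and $B=\tau^2$.

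Here Algorithm 1 is ordinary SGD on independent draws from the mixture of $\rho_1$ and $\rho_2$. The limiting variance of $\sqrt T\,\bar\theta_T$ is therefore $1+\tau^2$, in agreement with (3), whereas Ref. [1] gives $1$. A nominal 95% interval based on the value $1$ has limiting coverage $0.83$ for $\tau=1$ and $0.46$ for $\tau=3$. The interval (8) has the same limiting length and coverage $0.95$.

### 4.2 Effect of the number of visits

Let $d=1$, $H=W=B=1$ and $\nu\to0$. Then (7) becomes

$$\Sigma(\lambda)=\frac{\lambda(1-e^{-\lambda})}{\lambda-1+e^{-\lambda}}.$$

**Table 1.** Limiting variance of $\sqrt n$ times the estimation error.

| Method | $\lambda=0.5$ | $\lambda=1$ | $\lambda=2$ | $\lambda=5$ | $\lambda=20$ |
|---|---|---|---|---|---|
| Averaged rescaled FedAvg | 2 | 2 | 2 | 2 | 2 |
| Visit-weighted, uniform schedule | 1.847 | 1.718 | 1.523 | 1.239 | 1.053 |
| Visit-weighted, cyclic schedule | 1.5 | 1 | 1 | 1 | 1 |

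## 5 Conclusions

Under uniform sampling, the unavoidable statistical cost of client heterogeneity is governed by the mean number of visits $\nu T$. Formula (7) gives this cost exactly. The visit-weighted plug-in method attains it online and provides valid intervals for any number of clients.

The optimality is minimax over problems with given $H$, $W$ and $B$, so it does not exclude gains for particular non-Gaussian populations. We have assumed a fixed dimension, bounded numbers of local iterations and access to Hessians. The upper bounds also require exchangeable visit counts, which excludes availability that depends on a client's data distribution.

## Supporting information

We use the following standard results.

- For independent centered vectors $X_j$, Rosenthal's inequality bounds $\mathbb E\|\sum X_j\|^q$ by $C\sum\mathbb E\|X_j\|^q+C(\sum\mathbb E\|X_j\|^2)^{q/2}$ when $q\ge2$. For $1\le q\le2$, the von Bahr–Esseen inequality gives the bound $C\sum\mathbb E\|X_j\|^q$ [19].
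- The expectation of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement [20, Theorem 4].
- Let $(a_{ij})$ be a real $N\times N$ matrix with zero row and column sums, and let $\varsigma^2=(N-1)^{-1}\sum a_{ij}^2>0$. For a uniform permutation $\pi$, the Kolmogorov distance between $\varsigma^{-1}\sum_ia_{i\pi(i)}$ and $\mathcal N(0,1)$ is at most $C\sum|a_{ij}|^3/(N\varsigma^3)$ (Bolthausen [21]).
- For $L$ as in Section 3.3 and a centered Gaussian vector $X$, we have $\mathbb EL(X+x)\ge\mathbb EL(X)$ for all $x$. Hence $\mathbb EL(X)$ is nondecreasing in the covariance of $X$ (Anderson [22]).

### S1 Proof of Theorem 1

Let $x_t=\theta_t-\theta^*$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. Algorithm 1 reads

$$x_{t+1}=x_t-\eta_t\{\nabla R(\theta_t)+\xi_t(\theta_t)+\psi_t\},\tag{11}$$

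where

$$\xi_t(\theta)=\frac1K\sum_{i\in\mathcal S_t}g_{ti}(\theta)-\nabla R(\theta),\qquad\psi_t=\frac1K\sum_{i\in\mathcal S_t}\frac{w_i}{E_i}\sum_{k<E_i}\big[\nabla l_i(\theta^i_{t,k};z^i_{t,k})-\nabla l_i(\theta_t;z^i_{t,k})\big].$$

Suppose that $X_1,\dots,X_N$ are independent with means $\mu_i$, and that $\mathcal S$ is an independent uniform $K$-subset. Conditioning on $\mathcal S$ gives

$$K\operatorname{Cov}\Big(\frac1K\sum_{i\in\mathcal S}X_i\Big)=\frac1N\sum_i\operatorname{Cov}X_i+\frac{N-K}{N-1}\cdot\frac1N\sum_i(\mu_i-\bar\mu)^{\otimes2}.\tag{12}$$

The trace of the right side is at most $N^{-1}\sum_i\mathbb E\|X_i\|^2$. We have $\mathbb E_t\xi_t(\theta_t)=0$, and (12) gives

$$\mathbb E\|\xi_t(\theta^*)\|^2\le C/K,\qquad\mathbb E_t\|\xi_t(\theta_t)-\xi_t(\theta^*)\|^2\le C\|x_t\|^2/K.\tag{13}$$

Define the local iterates for every client, and let $u_k=(\mathbb E_t\|\theta^i_{t,k}-\theta_t\|^2)^{1/2}$. Then $u_0=0$ and

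$$u_{k+1}\le u_k+C\omega\eta_t(1+\|b_i\|+\|x_t\|+u_k).$$

Since $E_i$ and $\eta_t$ are bounded, $u_k\le C\omega\eta_t(1+\|b_i\|+\|x_t\|)$. Jensen's inequality and Assumptions 2 and 3 now give

$$\mathbb E_t\|\psi_t\|^2\le C\omega^2\eta_t^2(1+\|x_t\|^2).\tag{14}$$

Put $a_t=\mathbb E\|x_t\|^2$ and $h_t=\eta_t/K+\omega^2\eta_t^2$. Expand the squared norm of (11), and use $\langle x_t,\nabla R(\theta_t)\rangle\ge\mu\|x_t\|^2$ and $2\|x_t\|\|\psi_t\|\le\mu\|x_t\|^2+\|\psi_t\|^2/\mu$. This yields

$$a_{t+1}\le(1-\mu\eta_t+C_0\eta_t^2)a_t+C_0\eta_th_t$$

for a constant $C_0$. There is a constant $t_0$ such that $C_0\eta_t\le\mu/2$ and $h_{t+1}\ge(1-2/t)h_t\ge(1-\mu\eta_t/4)h_t$ for $t\ge t_0$. We may also require $\mu\eta_t\le1$ for such $t$. With $C'=4C_0/\mu$, it follows that

$$a_{t+1}-C'h_{t+1}\le(1-\mu\eta_t/2)(a_t-C'h_t),\qquad t\ge t_0.$$

Since $a_t\le C$ for $t\le t_0$, iteration proves the theorem. ∎

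### S2 Proof of Theorem 2

By (11),

$$Hx_t=-\xi_t(\theta^*)+\frac{x_t-x_{t+1}}{\eta_t}-[\xi_t(\theta_t)-\xi_t(\theta^*)]-\psi_t-[\nabla R(\theta_t)-Hx_t].$$

Sum over $t\le T$ and multiply by $\sqrt{K/T}$. The left side becomes $\sqrt n\,H(\bar\theta_T-\theta^*)$.

Theorem 1 gives $\mathbb E\|x_t\|\le C(K^{-1/2}t^{-\alpha/2}+t^{-\alpha})$. By summation by parts, the second term contributes $O(T^{(\alpha-1)/2}+\sqrt{K/T}\log T)$ in $L^1$. The third term is a martingale difference, and by (13) its contribution has second moment at most $CT^{-1}\sum_{t\le T}a_t$. By (14) and Assumption 2, the last two terms contribute $O(\sqrt K\,T^{1/2-\alpha})$ in $L^1$. All these bounds tend to zero.

The vectors $\sqrt K\xi_t(\theta^*)$ are independent, identically distributed and centered. By (12), their covariance is $\Sigma_{\rm av}\succeq cI$. Each is the sum of

$$K^{-1/2}\sum_{i\in\mathcal S_t}(g_{ti}(\theta^*)-b_i)\quad\text{and}\quad K^{-1/2}\sum_{i\in\mathcal S_t}b_i.$$

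Both parts have bounded moments of order $2+\delta$. For the first, apply Rosenthal's inequality given $\mathcal S_t$. For the second, apply it coordinatewise after passing to sampling with replacement. Lyapunov's theorem completes the proof. ∎

### S3 Visit counts and proof of Theorem 3(b)

**Regularity.** For the uniform schedule, $M_i$ is binomial with parameters $T$ and $\nu$, so Rosenthal's inequality gives the moment bound in (5). If $\lambda\le16\log n$, then $\kappa\le16\log n$. Otherwise $N\le n$, and Chernoff's bound gives $\mathbb P(\kappa>2)\le Ne^{-\lambda/8}\le1/n$. For the cyclic schedule, $M_i\in\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$. Hence $\kappa\le2$ and $\mathbb E(M_1-\lambda)^6\le\mathbb E|M_1-\lambda|\le2\lambda$. Both schedules have exchangeable counts.

For any regular schedule, Markov's inequality shows that

$$\frac1N\sum_i(M_i-\lambda)^6\le C(\lambda+\lambda^3)\tag{15}$$

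holds with probability arbitrarily close to one when $C$ is large. Put

$$N_m=\#\{i:M_i=m\},\qquad f_m=N_m/n,\qquad\phi=\frac1n\sum_i(M_i-\lambda)^2.$$

If $\lambda$ is bounded, (15) implies $\sum_mm^6f_m\le C$. It also implies $\phi\le C$ in all cases. For $\lambda\le1$ this follows from the preceding bound, and for $\lambda\ge1$ from Jensen's inequality.

**Lemma 1.** Suppose that (15) holds, that $W\succ0$ and $B\succeq0$, and that $\|W\|,\|W^{-1}\|,\|B\|\le C$.

(a) $W\preceq\Sigma_T\preceq W+\phi B$.

(b) If $\lambda\to\infty$, then $\|\Sigma_T-W\|=O(1/\lambda)$.

(c) If $\lambda$ is bounded, then $\Gamma^{-1}$ is bounded and $\Sigma_T$ is uniformly Lipschitz in $(W,B)$.

*Proof.* Diagonalize $W^{-1/2}BW^{-1/2}$. An eigenvalue $s$ of this matrix corresponds to the eigenvalue

$$\sigma=\frac1\gamma-\lambda s,\qquad\gamma=\frac1n\sum_i\frac{M_i}{1+sM_i},\tag{16}$$

of $W^{-1/2}\Sigma_TW^{-1/2}$. Concavity of $m\mapsto m/(1+sm)$ gives $\gamma\le1/(1+s\lambda)$. Convexity of $m\mapsto1/(1+sm)$, with the weights $M_i/n$, gives $\gamma\ge1/\{1+s(\lambda+\phi)\}$. This proves (a).

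For (b), we use the following identity, valid for $m\ge0$:

$$\frac{m(1+s\lambda)}{1+sm}=\lambda+\frac{m-\lambda}{1+s\lambda}-\frac{s(m-\lambda)^2}{(1+sm)(1+s\lambda)}.\tag{17}$$

Summing over clients gives

$$(1+s\lambda)\gamma=1-\frac{\chi}{1+s\lambda},\qquad\chi=\frac1n\sum_i\frac{s(M_i-\lambda)^2}{1+sM_i}.$$

Hence $0\le\sigma-1\le\chi/(1-\chi)$ when $\chi<1$. Clients with $M_i\ge\lambda/2$ contribute at most $2\phi/\lambda$ to $\chi$. By (15) there are at most $CN\lambda^{-3}$ other clients, and they contribute $O(\lambda^{-2})$. This proves (b).

For (c), part (a) bounds $\Gamma^{-1}=\Sigma_T+\lambda B$. For $m\ge1$, the matrix $Q_m$ is $Cm$-Lipschitz in $(W,B)$, and $\sum_mm^2f_m\le C$. ∎

*Proof of Theorem 3(b).* For $\lambda_0=\infty$, use Lemma 1(b). Let $\lambda_0<\infty$. For each $m\ge1$,

$$\mathbb E(mf_m)=\binom{T-1}{m-1}\nu^{m-1}(1-\nu)^{T-m}\to\mathbb P(\Pi=m-1).$$

Changing one round changes $N_m$ by at most $2K$, so the Efron–Stein inequality gives $\operatorname{Var}f_m\le2/T$. Since $\sum_mmf_m=1$, Scheffé's lemma gives

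$$\sum_{m\ge1}|mf_m-\mathbb P(\Pi=m-1)|\xrightarrow{\rm p}0.\tag{18}$$

The $Q_m$ are uniformly bounded, so $\Gamma-\mathbb EQ_{1+\Pi}\xrightarrow{\rm p}0$. Since $\mathbb EQ_{1+\Pi}\succeq e^{-\lambda_0}Q_1\succeq cI$, we may invert. ∎

For $0<\lambda_0<\infty$, the two Jensen inequalities in the proof of Lemma 1(a) also apply to the Poisson law, for which $\phi=1$. Both are strict when $s>0$. This proves the comparison of $\Sigma(\lambda_0)$ with $W$ and $W+B$ stated in Section 3.3.

### S4 Proof of Theorem 3(a) and (c)

**Step 1: linearization.** Put $Y_{ti}=g_{ti}(\theta^*)$, $\varepsilon_{ti}=Y_{ti}-b_i$, $A_{ti}=\nabla g_{ti}(\theta^*)$ and

$$e_{ti}=g_{ti}(\theta_t)+\nabla g_{ti}(\theta_t)(\theta^*-\theta_t)-Y_{ti}.$$

Fatou's lemma and Assumption 2 give $\mathbb E\|A_{ti}\|^2\le C$. Also $N^{-1}\sum_i\mathbb EA_{ti}=H$. The definition of $\hat\theta_T$ is equivalent to

$$\Big(\frac1n\sum_i\hat Q_{M_i}\hat A_i\Big)\sqrt n(\hat\theta_T-\theta^*)=-\frac1{\sqrt n}\sum_{t,i}\hat Q_{M_i}(Y_{ti}+e_{ti}).\tag{19}$$

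With $x_t=\theta_t-\theta^*$,

$$e_{ti}=\int_0^1\big[\nabla g_{ti}(\theta^*+ux_t)-\nabla g_{ti}(\theta_t)\big]x_t\,du.$$

Condition on $\theta_t$ and the schedule, and apply Assumptions 2 and 4. The three sums in

$$\zeta=\frac\kappa{\sqrt n}\sum_{t,i}\|e_{ti}\|+\frac\kappa n\sum_{t,i}\|\nabla g_{ti}(\theta_t)-A_{ti}\|+\frac1n\sum_{t,i}\|g_{ti}(\theta_t)-Y_{ti}\|^2$$

then have expectations at most $Cnr_T$, $Cn\sqrt{r_T}$ and $Cnr_T$. By (5) and (6), $\zeta\xrightarrow{\rm p}0$.

**Step 2: conditioning.** Call $\mathcal M=(N_m)_{m\ge0}$ the *profile*. It determines $\Sigma_T$. We prove the following statement, which together with Lemma 1(a) implies part (a):

> The bounded Lipschitz distance between $\mathcal N(0,\Sigma_T)$ and the conditional law of $\sqrt n\,H(\hat\theta_T-\theta^*)$ given $\mathcal M$ tends to zero in probability.

By passing to subsequences, assume that $\lambda\to\lambda_0\in[0,\infty]$. There are numbers $\epsilon_T\to0$ such that $\mathbb E[\min(\zeta,1)\mid\mathcal M]\le\epsilon_T$ with probability tending to one. It suffices to prove convergence along an arbitrary deterministic sequence of profiles satisfying this inequality and (15). From now on, all probabilities are conditional on such a sequence.

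Under this conditioning, $\zeta\xrightarrow{\rm p}0$ still holds. By exchangeability, $M_i=m_{\pi(i)}$ for fixed integers $m_1,\dots,m_N$ and a uniform permutation $\pi$. Given the schedule, the pairs $(Y_{ti},A_{ti})$ are independent and have their original laws.

For a real function $a$ and fixed vectors $y_i$, the sum $\sum_ia(M_i)(y_i-\bar y)$ has mean zero and covariance

$$\frac1{N-1}\sum_j\big(a(m_j)-\bar a\big)^2\sum_i(y_i-\bar y)^{\otimes2},\qquad\bar a=\frac1N\sum_ja(m_j).\tag{20}$$

In particular, if $a$ is 1-Lipschitz and $N^{-1}\sum_i\|y_i\|^2\le C$, the sum is $O_P(\sqrt n)$, because $\phi\le C$.

We group the clients by their counts:

$$\beta_m=\sum_{i:M_i=m}b_i,\qquad\Xi_m=\sum_{i:M_i=m}\sum_t\varepsilon_{ti},\qquad\Lambda_m=\sum_{i:M_i=m}\sum_t(A_{ti}-H).$$

Conditional independence, and (20) with $a$ an indicator, give

$$\mathbb E\|\beta_m\|^2\le CN_m,\qquad\mathbb E\|\Xi_m\|^2\le CmN_m,\qquad\mathbb E\|\Lambda_m\|^2\le Cm^2N_m.\tag{21}$$

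These bounds will allow weights that depend on the same data as the sums.

**Step 3: the estimated matrices.** We claim that

$$\hat V-(W+B)\xrightarrow{\rm p}0,\qquad\frac1n\sum_{t,i}A_{ti}-H\xrightarrow{\rm p}0,\qquad\hat H-H\xrightarrow{\rm p}0,\tag{22}$$

and that

$$\hat W-W\xrightarrow{\rm p}0\quad\text{and}\quad\hat B-B\xrightarrow{\rm p}0\qquad\text{if }n'\ge cn.\tag{23}$$

Expand $Y_{ti}=b_i+\varepsilon_{ti}$ in $\sum_{t,i}Y_{ti}^{\otimes2}$. The cross terms have second moment $O(n)$. The von Bahr–Esseen inequality with exponent $1+\delta/2$ gives $\sum_{t,i}(\varepsilon_{ti}^{\otimes2}-W_i)=o_P(n)$. By (20) and Assumption 3,

$$\sum_iM_i(b_i^{\otimes2}+W_i)=n(B+W)+O_P(\sqrt n).$$

By the Cauchy–Schwarz inequality and $\zeta\xrightarrow{\rm p}0$, replacing $Y_{ti}$ with $g_{ti}(\theta_t)$ costs $o_P(n)$. This proves the first claim in (22). The other two follow from (20), conditional independence and $\zeta\xrightarrow{\rm p}0$.

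The matrix $n'\tilde W$ is the sum of outer products of the $g_{ti}(\theta_t)$ after centering within clients. Centering is an orthogonal projection, so the same replacement again costs $o_P(n)$. Thus

$$n'\tilde W=\sum_{t,i}\varepsilon_{ti}^{\otimes2}-\sum_{i:M_i\ge1}\Big(M_i^{-1/2}\sum_t\varepsilon_{ti}\Big)^{\otimes2}+o_P(n).$$

Given the schedule, the vectors in parentheses are independent with covariances $W_i$. There are at most $n$ of them, and Rosenthal's inequality bounds their moments of order $2+\delta$. The von Bahr–Esseen inequality and (20) therefore give

$$n'\tilde W=\sum_i(M_i-1)_+W_i+o_P(n)=n'W+o_P(n).$$

The clipping map in Algorithm 2 is continuous, and it returns $W$ at $(\hat V,\tilde W)=(W+B,W)$. This proves (23).

**Step 4: the case $\lambda_0<\infty$.** Here $N\ge cn$ and $\sum_mm^6f_m\le C$. For $m\ge1$, put $\Delta_m=\|\hat Q_m-Q_m\|$. Since $\hat B\succeq0$, we have $\hat Q_m\preceq\hat V^{-1}$, so $\sup_m\Delta_m=O_P(1)$.

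We claim that $\sqrt{f_m}\,\Delta_m\xrightarrow{\rm p}0$ for each $m$. For $m=1$ this follows from $\hat Q_1=\hat V^{-1}$. For $m\ge2$, pass to a subsequence on which $n'/n$ converges. If the limit is zero, use $f_m\le n'/n$. Otherwise use (23). In particular, $W$ and $B$ need not be estimated separately when repeat visits are rare.

It follows that $\sum_m\Delta_mX_m\xrightarrow{\rm p}0$ for any nonnegative random variables with $\mathbb EX_m\le Cm\sqrt{f_m}$. Indeed, each term tends to zero, and the bound $m\sqrt{f_m}\le Cm^{-2}$ controls the tail. By (21), we may take $X_m=mf_m$ or $X_m=n^{-1/2}\|\Xi_m+m\beta_m\|$. The first choice gives $\hat\Gamma-\Gamma\xrightarrow{\rm p}0$. The second allows us to replace $\hat Q$ with $Q$ in $n^{-1/2}\sum_{t,i}\hat Q_{M_i}Y_{ti}$.

By (21), we also have $n^{-1}\sum_m\hat Q_m\Lambda_m=O_P(n^{-1/2})$. Using $\zeta\xrightarrow{\rm p}0$ and multiplying (19) by $\Gamma^{-1}$, we obtain

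$$(H+o_P(1))\sqrt n(\hat\theta_T-\theta^*)=-U_1-U_2+o_P(1),$$

where

$$U_1=\frac1{\sqrt n}\sum_iM_iD_{M_i}b_i,\qquad U_2=\frac1{\sqrt n}\sum_{t,i}D_{M_i}\varepsilon_{ti},\qquad D_m=\Gamma^{-1}Q_m.$$

The $D_m$ are deterministic and uniformly bounded, and $\sum_jm_jD_{m_j}=nI$.

Fix a vector $u$. Then $u^\top U_1=\sum_ia_{i\pi(i)}$ with $a_{ij}=n^{-1/2}u^\top(m_jD_{m_j}-\lambda I)b_i$. This array has zero row and column sums, and

$$\frac1N\sum_{i,j}|a_{ij}|^3\le Cn^{-3/2}\sum_j(m_j^3+\lambda^3)\le Cn^{-1/2}.$$

The variance of $u^\top U_1$ is $\frac N{N-1}u^\top\Omega_1u$, where

$$\Omega_1=\sum_mm^2f_mD_mBD_m^\top-\lambda B.$$

Pass to a subsequence on which $\Omega_1$ converges. If the limiting variance is positive, Bolthausen's theorem gives asymptotic normality. If it is zero, then $u^\top U_1\to0$ in $L^2$. Thus $U_1$ is asymptotically $\mathcal N(0,\Omega_1)$.

Given the schedule, $U_2$ is a sum of independent centered vectors, and its covariance is $n^{-1}\sum_iM_iD_{M_i}W_iD_{M_i}^\top$. By (20), applied entrywise, this covariance differs by $O_P(n^{-1/2})$ from

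$$\Omega_2=\sum_mmf_mD_mWD_m^\top.$$

Lyapunov's theorem shows that the conditional characteristic function of $U_2$ differs from that of $\mathcal N(0,\Omega_2)$ by $o_P(1)$. Since $U_1$ is a function of the schedule, $U_1+U_2$ is asymptotically normal with covariance

$$\Omega_1+\Omega_2=\Gamma^{-1}\Big[\sum_mmf_mQ_m(W+mB)Q_m\Big]\Gamma^{-1}-\lambda B=\Gamma^{-1}-\lambda B=\Sigma_T.$$

**Step 5: the case $\lambda_0=\infty$.** Now $n'/n\ge1-1/\lambda$, so (23) applies. We work on the event that $\hat W$, $\hat W^{-1}$ and $\hat B$ are bounded by a suitable constant. Its probability tends to one.

Multiply (19) by $\hat W+\lambda\hat B$. The weights become

$$\hat D_m=\hat W^{1/2}(I+\lambda F)(I+mF)^{-1}\hat W^{-1/2},\qquad F=\hat W^{-1/2}\hat B\hat W^{-1/2}.$$

Put $P=\hat W^{1/2}(I+\lambda F)^{-1}\hat W^{-1/2}$ and $y_m=|m-\lambda|/\sqrt\lambda$. Diagonalizing $F$ gives

$$\|\hat D_m\|\le C\max(1,\lambda/m),\qquad\|\hat D_m-I\|\le C|m-\lambda|/m\qquad(m\ge1).\tag{24}$$

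By (17), it also gives

$$\|m\hat D_m-\lambda I-(m-\lambda)P\|\le Cy_m^2\qquad(m\ge0).\tag{25}$$

The right sides of these bounds are deterministic. By the Cauchy–Schwarz inequality and (15),

$$\begin{aligned}\vartheta&:=\lambda^{-1/2}\sum_{m\ge0}(1+y_m)^2\sqrt{N_m/N}\\&\le\lambda^{-1/2}\Big[\sum_m(1+y_m)^6\frac{N_m}N\Big]^{1/2}\Big[\sum_m(1+y_m)^{-2}\Big]^{1/2}\le C\lambda^{-1/4}.\end{aligned}\tag{26}$$

*The Hessian and the remainder.* By (24), $\|\hat D_{M_i}\|\le C\kappa$ for every visited client. The terms involving $e_{ti}$ and $\nabla g_{ti}(\theta_t)-A_{ti}$ are therefore $O(\zeta)$. Moreover,

$$\mathbb E\,\frac1n\sum_{t,i}\frac{|M_i-\lambda|}{M_i}\|A_{ti}\|\le\frac Cn\sum_j|m_j-\lambda|\le C\lambda^{-1/2}.$$

With (22) and (24), this shows that $n^{-1}\sum_i\hat D_{M_i}\hat A_i=H+o_P(1)$.

*The noise.* For $m\ge1$ we have $\sqrt{\lambda/m}\le2(1+y_m)$, as one sees by separating $m\ge\lambda/2$ from $m<\lambda/2$. Hence, by (21),

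$$\mathbb E\,\frac1{\sqrt n}\sum_{m\ge1}\frac{|m-\lambda|}m\|\Xi_m\|\le C\sum_{m\ge1}\frac{y_m}{\sqrt m}\sqrt{N_m/N}\le C\vartheta.$$

By (24) and (26),

$$\frac1{\sqrt n}\sum_{t,i}\hat D_{M_i}\varepsilon_{ti}=\frac1{\sqrt n}\sum_{t,i}\varepsilon_{ti}+o_P(1).$$

*The client means.* Since $\sum_{m\ge0}\beta_m=0$, the bounds (21), (25) and (26) give

$$\frac1{\sqrt n}\sum_{m\ge0}m\hat D_m\beta_m=PU+O_P(\vartheta),\qquad U=\frac1{\sqrt n}\sum_i(M_i-\lambda)b_i.$$

By (20), $\mathbb EU^{\otimes2}=\frac N{N-1}\phi B$. Thus $U=B^{1/2}U'$ with $U'=O_P(1)$, even if $B$ is singular. Since $s/(1+\lambda s)^2\le1/(4\lambda)$ for $s\ge0$,

$$\|PB^{1/2}\|^2\le\|P\|^2\|B-\hat B\|+\|P\hat BP^\top\|\le C\|B-\hat B\|+C/\lambda\xrightarrow{\rm p}0.$$

The client means therefore contribute $o_P(1)$.

Combining the three parts gives

$$\sqrt n\,H(\hat\theta_T-\theta^*)=-\frac1{\sqrt n}\sum_{t,i}\varepsilon_{ti}+o_P(1).$$

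Given the schedule, the leading term has covariance $n^{-1}\sum_iM_iW_i=W+o_P(1)$. Lyapunov's theorem and Lemma 1(b) complete the proof of part (a).

**Step 6: proof of part (c).** The claim about $\hat H$ is in (22). If $\lambda_0=\infty$, apply Lemma 1(b) to $(\hat W,\hat B)$ and use (23).

If $\lambda_0<\infty$, Step 4 gives $\hat\Gamma^{-1}-\Gamma^{-1}\xrightarrow{\rm p}0$, so it remains to show that $\lambda(\hat B-B)\xrightarrow{\rm p}0$. For $\lambda_0=0$ this follows from $0\preceq\hat B\preceq\hat V$. For $\lambda_0>0$, (18) shows that $n'\ge N_2\ge cn$ with unconditional probability tending to one. We may add this condition on the profile in Step 2, and then (23) applies. ∎

### S5 Proof of Corollary 1

For either choice of broadcast points, Theorem 1 gives

$$r_T\le C\big(e^{-cT_0^{1-\alpha}}+T_0^{-\alpha}/K+\omega^2T_0^{-2\alpha}\big).$$

Multiply by $\sqrt n\log n$. The first term tends to zero because $\log n=o(T_0^{1-\alpha})$. The second is $O(T^{1/2-\alpha}\log^2T)$. Under (i), the third is $O(T^{(q+1)/2-2\alpha}\log^3T)$, which tends to zero. Under (ii), the third is at most a constant times the second. This proves (6). Theorem 3(a), Theorem 3(c) and Slutsky's theorem, applied conditionally on the profile, give (8). ∎

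### S6 Proof of Theorem 4

By passing to subsequences, assume that $\lambda\to\lambda_0\in[0,\infty]$. In model (9), a visit to client $i$ has the sufficient statistic

$$\frac{w_i}{E_i}\sum_kz^i_{t,k}\sim\mathcal N(v_i,W).$$

We use Gaussian priors on $v$ under which $\mathcal P_T$ has probability tending to one. Since $L$ is bounded, the maximal risk over $\mathcal P_T$ is at least the Bayes risk minus $o(1)$.

The conditional probabilities with which clients are selected do not involve $v$, so they cancel from the posterior. The posterior formulas below therefore also hold under adaptive selection. If the posterior of $\sqrt n\,\bar v$ is Gaussian with covariance $\Sigma'$, Anderson's inequality shows that every estimator has posterior risk at least $\mathcal R(\Sigma')$. In both cases below, let $u\sim\mathcal N(0,n^{-1/2}W)$.

**The case $\lambda_0=\infty$.** Take $v_i=b_i+u$, with the $b_i$ of the given problem. Then $\bar v=u=O_P(n^{-1/4})$ and $b_i(v)=b_i+(1-w_i)u$. Hence $v\in\mathcal P_T$ with probability tending to one. Whichever clients are selected, $\Sigma'=W/(1+n^{-1/2})$. Together with Lemma 1(b), this proves (a) and (b).

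**The case $\lambda_0<\infty$.** Take $v_i=u+B^{1/2}Z_i$, where the $Z_i$ are standard normal and independent of each other and of $u$. Since $N\ge cn$, we have $\bar v=O_P(n^{-1/4})$, and $b_i(v)=B^{1/2}Z_i+O_P(n^{-1/4})$ uniformly in $i$. Thus $B(v)-B=O_P(n^{-1/4})$. The law of large numbers gives the fourth-moment condition, so $v\in\mathcal P_T$ with probability tending to one.

Apply $W^{-1/2}$ and diagonalize $W^{-1/2}BW^{-1/2}$. The prior and the likelihood then factor over coordinates. Consider a coordinate with eigenvalue $s$, and let $\gamma$ and $\sigma$ be as in (16).

Given $u$ and the data, the $v_i$ are independent Gaussians with variances $s/(1+sM_i)$. Their means are affine in $u$, with slopes $1/(1+sM_i)$. The posterior precision of $u$ is $\sqrt n+n\gamma$. Put

$$h=\frac1N\sum_i\frac1{1+sM_i}=1-s\lambda\gamma.$$

By the law of total variance, the posterior variance of $\sqrt n\,\bar v$ in this coordinate is

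$$\sigma'=\lambda sh+\frac{h^2}{\gamma+n^{-1/2}}.\tag{27}$$

Since $\lambda sh+h^2/\gamma=h/\gamma=\sigma$, we obtain $0\le\sigma-\sigma'\le n^{-1/2}\sigma^2$. For a regular schedule, $\sigma=O_P(1)$ by Lemma 1(a). Hence $\Sigma'-\Sigma_T\xrightarrow{\rm p}0$, and bounded convergence proves (a).

For (b), note that (27) is decreasing in $\gamma$, because $h=1-s\lambda\gamma$ is nonnegative and nonincreasing. Among integer counts with sum $n$, concavity of $m/(1+sm)$ shows that $\gamma$ is largest when the counts differ by at most one. This holds simultaneously for all $s$, and the cyclic schedule has such counts. Under any selection rule, $\Sigma'$ therefore dominates the matrix $\Sigma'$ of the cyclic schedule. Monotonicity of $\mathcal R$ proves (b).

**Proof of (c).** It suffices to consider an arbitrary sequence of problems from the class. Let $H^\circ$ and $\Sigma_T^\circ$ be their Hessians and their matrices (4). By the conditional statement in Step 2 of Section S4, the risk of $\hat\theta_T$ is

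$$\mathbb EL\big((H^\circ)^{-1}(\Sigma_T^\circ)^{1/2}Z\big)+o(1),$$

with $Z$ independent of the schedule. We have $H^\circ-H\to0$, and parts (b) and (c) of Lemma 1 give $\Sigma_T^\circ-\Sigma_T\xrightarrow{\rm p}0$. Bounded convergence completes the proof. ∎
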